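# A SHORT PROOF OF THE STICK-BREAKING CONSTRUCTION OF DIRICHLET PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sethuraman (1994) associated a random discrete probability measure with each non-zero finite measure $\alpha$ on an arbitrary measurable space. We give a short, self contained proof of his two theorems about it:

1. Its distribution is the Dirichlet measure with parameter $\alpha$.
2. Given a sample $X_1,\dots,X_n$ from it, its posterior distribution is the Dirichlet measure with parameter $\alpha+\sum\delta_{X_i}$.

One elementary integral leads to a first order linear differential equation. Solving the equation gives the first theorem, and differentiating the solution gives the second. We use no property of Dirichlet distributions beyond their definition, and no uniqueness theorem for distributional equations.

*Key words and phrases:* Bayesian nonparametrics, Dirichlet measures, stick-breaking, Stieltjes transform.

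## 1. Introduction

The stick-breaking series of Sethuraman (1994) is the usual way to construct the Dirichlet priors of Ferguson (1973). This paper simplifies the proof that the series has the right distribution and the right posterior, which are Theorems 3.4 and 4.3 of Sethuraman (1994). As in that paper, the sample space is unrestricted.

We first fix the notation. Let $(\mathcal X,\mathcal B)$ be any measurable space, $\mathcal P$ the set of its probability measures, and $\mathcal C$ the σ-field on $\mathcal P$ generated by the maps $\mu\mapsto\mu(B)$, $B\in\mathcal B$. A *cylinder* is a set
$$\{\mu:(\mu(B_1),\dots,\mu(B_k))\in H\},$$
where $\{B_1,\dots,B_k\}$ is a measurable partition of $\mathcal X$ and $H$ is a Borel set. Since two partitions have a common refinement, the cylinders form a field. This field generates $\mathcal C$.

A Gamma variable $z$ with shape $\gamma\ge0$ and scale 1 satisfies
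$$E e^{-uz}=(1+u)^{-\gamma},\qquad u\ge0, \tag{1.1}$$
where shape 0 means $z=0$. Let $z_1,\dots,z_k$ be independent Gamma variables with shapes $\gamma_1,\dots,\gamma_k$, not all zero. The distribution of $(z_1,\dots,z_k)/\sum z_j$ on the simplex $\Delta_k$ of probability vectors is the Dirichlet distribution $\mathcal D_{(\gamma_1,\dots,\gamma_k)}$.

Let $\alpha$ be a non-zero finite measure on $(\mathcal X,\mathcal B)$. The Dirichlet measure $\mathcal D_\alpha$ is specified by requiring that $(\mu(B_1),\dots,\mu(B_k))$ have distribution $\mathcal D_{(\alpha(B_1),\dots,\alpha(B_k))}$ for every measurable partition. This fixes its values on cylinders, so there is at most one such probability measure on $\mathcal C$. Sethuraman's theorems yield three properties:

**P1** $\mathcal D_\alpha$ exists as a probability measure on $(\mathcal P,\mathcal C)$.

**P2** It is carried by the discrete measures: every set in $\mathcal C$ that contains them all has probability one.

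**P3** If $P$ has distribution $\mathcal D_\alpha$ and $X$ is drawn from $P$, then $P$ given $X$ has distribution $\mathcal D_{\alpha+\delta_X}$.

We now describe the earlier proofs. The series satisfies a distributional equation, (2.2) below, and Sethuraman identifies its distribution in two steps:

(i) he checks that the Dirichlet distribution solves the equation, using one lemma on convex combinations of Dirichlet vectors and another on their mixtures;

(ii) he shows by iteration and a limit that there is no other solution.

For **P3** he repeats both steps with a second equation. The treatment of finite $\mathcal X$ by Paisley (2010) and the condensed proof in Wang and Yin (2026, Lemma 4) also rest on these two lemmas and an iteration. Last (2018) and Lee and MacEachern (2020) start from a Dirichlet process that is already available, and derive the series using its posterior. Broderick, Jordan and Pitman (2013) and Miller (2018) connect the weights with the Chinese restaurant process.

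The work closest to ours is Hitczenko and Letac (2014, Section 2). They carry out step (i) with the transform $E(s\cdot W)^{-c}$ of a random probability vector $W$. Our two lemmas in Section 3 follow from their Theorem 2.1, and they too differentiate in the direction $(1,\dots,1)$. They begin, however, with a Dirichlet vector, whose transform they evaluate using the independence of a sum of Gamma variables from the proportions. Step (ii) is then still needed to identify the series.

Our observation is that the calculation should be applied to the *unknown* distribution. It then becomes a differential equation that can be integrated at sight. This removes steps (i) and (ii), the independence property of Gamma variables, and the second distributional equation. Apart from routine measure theory and calculus, we need only the fact that a distribution on $[0,\infty)^k$ is determined by its Laplace transform. (This is the Weierstrass approximation theorem in the variables $e^{-v_1},\dots,e^{-v_k}$.)

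Other ingredients also have a history. For Dirichlet measures, formula (3.2) below is classical; see Cifarelli and Regazzini (1990) and the account in Pitman (2018). Its interpretation through an independent Gamma factor is discussed by James (2005). Our differential equation is the generating function form of a moment recursion of Hjort and Ongaro (2005); see also Letac and Piccioni (2014, Proposition 3.2). Solving an equation with a Beta multiplier by means of a transform is an old device, for which see Vervaat (1979). What we offer is the resulting proof of Sethuraman's theorems, which we have not seen elsewhere.

Section 2 recalls the construction. Section 3 identifies its distribution and so proves **P1** and **P2**. Section 4 proves **P3** for a sample of any size at once. Section 5 records two by-products.

## 2. The Stick-Breaking Construction

Put $a=\alpha(\mathcal X)$ and $\beta=\alpha/a$. On a product probability space, with probability $Q$ and expectation $E$, take independent random variables $\theta_1,Y_1,\theta_2,Y_2,\dots$. Each $\theta_m$ has the Beta density $a(1-u)^{a-1}$ on $(0,1)$, and each $Y_m$ has distribution $\beta$. Define
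$$p_m=\theta_m\prod_{l<m}(1-\theta_l),\qquad P=\sum_{m=1}^\infty p_m\delta_{Y_m}. \tag{2.1}$$

The remainder $1-\sum_{l\le m}p_l=\prod_{l\le m}(1-\theta_l)$ decreases in $m$ and has mean $(a/(a+1))^m$. It therefore tends to zero outside a null set, which we discard. Every value of $P$ is then a discrete probability measure. Each $P(B)$ is a random variable, so $P$ is a measurable map into $(\mathcal P,\mathcal C)$. Thus **P1** and **P2** will follow once the finite dimensional distributions of $P$ are identified.

Let $P^*$ be built in the same way from $\theta_2,Y_2,\theta_3,Y_3,\dots$. Separating the first term of (2.1) gives
$$P=\theta_1\delta_{Y_1}+(1-\theta_1)P^*, \tag{2.2}$$
where $\theta_1$, $Y_1$ and $P^*$ are independent and $P^*$ is distributed as $P$.

## 3. The Measure $P$ has Distribution $\mathcal D_\alpha$

We need a way to recognize a Dirichlet vector, and one integral. We write $s\cdot W=\sum s_jW_j$.

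**Lemma 3.1.** *Let $W$ be a random vector in $\Delta_k$, and let $\gamma_1,\dots,\gamma_k\ge0$ have sum $c>0$. Suppose that*
$$E(s\cdot W)^{-c}=\prod_j s_j^{-\gamma_j}\quad\text{for all } s\in(0,\infty)^k .$$
*Then $W$ has distribution $\mathcal D_{(\gamma_1,\dots,\gamma_k)}$.*

**Proof.** Let $z$ be a Gamma variable with shape $c$, independent of $W$. For $u\in[0,\infty)^k$, apply (1.1) and then the hypothesis with $s_j=1+u_j$:
$$Ee^{-u\cdot zW}=E(1+u\cdot W)^{-c}=\prod_j(1+u_j)^{-\gamma_j}.$$
So the coordinates of $zW$ are independent Gamma variables with shapes $\gamma_j$. Dividing them by their sum $z$ gives $W$. ∎

**Lemma 3.2.** *For $x,y>0$,*
$$E\big(\theta_1x+(1-\theta_1)y\big)^{-a-1}=x^{-1}y^{-a}.$$

**Proof.** Under the substitution $u=r/(1+r)$ the powers of $1+r$ cancel, and
$$\int_0^1\frac{a(1-u)^{a-1}\,du}{(ux+(1-u)y)^{a+1}}=\int_0^\infty\frac{a\,dr}{(rx+y)^{a+1}}=\frac1{xy^a}.\qquad ∎$$

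**Theorem 3.3.** *Let $\{B_1,\dots,B_k\}$ be a measurable partition of $\mathcal X$, and put $\alpha_j=\alpha(B_j)$. Then $W=(P(B_1),\dots,P(B_k))$ has distribution $\mathcal D_{(\alpha_1,\dots,\alpha_k)}$.*

**Proof.** Fix $s\in(0,\infty)^k$ and set
$$\varphi(t)=E(t+s\cdot W)^{-a},\qquad t\ge0.$$
Since $0<\min s_j\le s\cdot W\le\max s_j$, we may differentiate under the expectation, and $t^a\varphi(t)\to1$ as $t\to\infty$.

Let $J$ be the index of the cell containing $Y_1$, so that $Q(J=j)=\alpha_j/a$. Let $W^*=(P^*(B_1),\dots,P^*(B_k))$. By (2.2),
$$t+s\cdot W=\theta_1(t+s_J)+(1-\theta_1)(t+s\cdot W^*).$$
Integrating out $\theta_1$ by Lemma 3.2, and using the independence of $J$ and $W^*$, we get
$$\varphi'(t)=-aE(t+s\cdot W)^{-a-1}=-aE(t+s_J)^{-1}\,E(t+s\cdot W^*)^{-a}=-\varphi(t)\sum_j\frac{\alpha_j}{t+s_j}. \tag{3.1}$$
Hence $\varphi(t)\prod_j(t+s_j)^{\alpha_j}$ is constant. Because $\sum\alpha_j=a$, letting $t\to\infty$ shows that the constant is 1. At $t=0$ this reads
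$$E(s\cdot W)^{-a}=\prod_j s_j^{-\alpha_j}, \tag{3.2}$$
and Lemma 3.1 completes the proof. ∎

## 4. The Posterior Distribution is $\mathcal D_{\alpha+\sum\delta_{X_i}}$

Given all the $\theta_m$ and $Y_m$, draw independent indices $I_1,\dots,I_n$, each equal to $m$ with probability $p_m$. Put $X_i=Y_{I_i}$ and $\mathbf X=(X_1,\dots,X_n)$. Conditionally on the $\theta_m$ and $Y_m$, the event $X_i\in A_i$ has probability $\sum_m p_m\delta_{Y_m}(A_i)=P(A_i)$. Therefore
$$Q(\mathbf X\in A_1\times\dots\times A_n\mid P)=\prod_iP(A_i), \tag{4.1}$$
that is, $\mathbf X$ is a sample of size $n$ from $P$.

Keep the notation of Theorem 3.3, and call a set $B_{j_1}\times\dots\times B_{j_n}$ a *box* of the partition.

**Lemma 4.1.** *Let $A=B_{j_1}\times\dots\times B_{j_n}$ be a box with $Q(\mathbf X\in A)>0$, and let $n_j$ be the number of $i$ with $j_i=j$. Given $\mathbf X\in A$, the vector $W$ has distribution $\mathcal D_{(\alpha_1+n_1,\dots,\alpha_k+n_k)}$.*

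**Proof.** Differentiate (3.2) with respect to $s_{j_1},\dots,s_{j_n}$. This is permitted because $s\cdot W\ge\min s_j$, and it gives
$$E\big[W_{j_1}\cdots W_{j_n}(s\cdot W)^{-a-n}\big]=K\prod_js_j^{-\alpha_j-n_j}, \tag{4.2}$$
with $K$ independent of $s$. By (4.1) the left side equals $E[1_A(\mathbf X)(s\cdot W)^{-a-n}]$. Taking $s=(1,\dots,1)$ shows that $K=Q(\mathbf X\in A)$. Divide by $K$ and apply Lemma 3.1 to the conditional distribution of $W$. ∎

For $\mathbf x\in\mathcal X^n$ write $\alpha_{\mathbf x}=\alpha+\sum_i\delta_{x_i}$. The measure $\mathcal D_{\alpha_{\mathbf x}}$ exists by Theorem 3.3.

**Theorem 4.2.** *The posterior distribution of $P$ given $\mathbf X$ is $\mathcal D_{\alpha_{\mathbf X}}$. That is, for every $C\in\mathcal C$ the function $\mathbf x\mapsto\mathcal D_{\alpha_{\mathbf x}}(C)$ is measurable, and*
$$Q(P\in C,\ \mathbf X\in A)=E\big[1_A(\mathbf X)\,\mathcal D_{\alpha_{\mathbf X}}(C)\big]\quad\text{for all }A\in\mathcal B^{\otimes n}. \tag{4.3}$$

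**Proof.** First let $C$ be a cylinder and $A$ a measurable rectangle. Choose a partition so fine that $C=\{\mu:(\mu(B_1),\dots,\mu(B_k))\in H\}$ and $A$ is a union of boxes.

On each box, $\mathcal D_{\alpha_{\mathbf x}}(C)$ has the constant value $\mathcal D_{(\alpha_1+n_1,\dots,\alpha_k+n_k)}(H)$, so it is measurable in $\mathbf x$. Lemma 4.1 gives (4.3) for each box of positive probability, and both sides vanish for the other boxes. Summing gives (4.3) for $A$.

The π-λ theorem now extends measurability and (4.3) from cylinders to all $C\in\mathcal C$. A second application extends (4.3) from rectangles to all $A$. ∎

The case $n=1$ is **P3**.

## 5. Examples

Two further known results can be read off from the same calculations.

The constant in (4.2) is
$$K=\frac{\prod_j(\alpha_j)_{n_j}}{(a)_n},\qquad\text{where }(c)_m=c(c+1)\cdots(c+m-1).$$
Since $K=Q(X_1\in B_{j_1},\dots,X_n\in B_{j_n})$, the sample follows the urn scheme of Blackwell and MacQueen (1973).

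Next, let $f$ be measurable with $0<\inf f\le\sup f<\infty$, and replace $s\cdot W$ by $\int f\,dP$ in the proof of Theorem 3.3. Equation (3.1) becomes $\varphi'(t)=-\varphi(t)\int(t+f)^{-1}d\alpha$, and its solution at $t=0$ is
$$E\Big(\int f\,dP\Big)^{-a}=\exp\Big(-\int\log f\,d\alpha\Big).$$
This is the identity of Cifarelli and Regazzini (1990) for such $f$, obtained directly from the series (2.1).
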